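# THREE COLUMNS SUFFICE: DECENTRALIZED PHASE RETRIEVAL ON EVERY CONNECTED NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study real Gaussian phase retrieval by nodes that start independently and gossip once per gradient step. Existing guarantees make the network imitate a single optimizer, which ties the gossip count or the step size to the spectral gap. We show that this requirement disappears when each node keeps a $d\times3$ matrix in place of a vector. With a smooth local loss, decentralized gradient descent then converges from almost every initial state to the exact signal, with one common sign, on every connected graph. The asymptotic rate is linear. The optimal order of $O(d)$ pooled measurements suffices, even with one measurement per node, and the step size does not involve the spectral gap. Three is the smallest width with this property. With one or two columns, an open set of initial states can fail forever, however many samples each node holds. The proof combines three explicit curvature directions with a heat-kernel inequality that pools samples across nearby nodes.

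## 1 INTRODUCTION

In phase retrieval, a signal must be reconstructed from squared linear measurements. When the measurements are spread over a network, no node may have enough of them to identify the signal. The nodes also face a second task. The data cannot distinguish $x_\star$ from $-x_\star$, so distant parts of the network can choose different signs and must later reconcile them.

Anonymous (2026) asks how pooled data and limited communication together determine recovery from independent random starts. Its algorithm, GOSSIP-PR, reaches accuracy $\varepsilon$ under a sample condition larger than $d^4/\varepsilon^2$. Each iteration uses a number of gossip rounds proportional to the inverse spectral gap, up to logarithms. In effect, the entire network reaches agreement before every gradient evaluation.

We ask whether recovery is possible without this enforced agreement. The answer depends on the number of columns in the iterate. If a node stores $X_i\in\mathbb R^{d\times p}$ and fits $X_iX_i^\top$ to $x_\star x_\star^\top$, its solutions form a sphere $S^{p-1}$. For $p=1$, opposite signs can persist. For $p=2$, the estimates can wind around a circle. Theorem 1 shows that for $p=3$ there are no spurious second-order critical points on any connected graph, provided that each node has order $d+\log K$ samples within diffusion range, where $K$ is the number of nodes. Theorem 5 shows that neither smaller width suffices, and Proposition 6 shows that GOSSIP-PR cannot avoid its dependence on the gap. Proposition 4 adds stability under arbitrary noise and a polynomial iteration bound for a perturbed update.

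### 1.1 Related work

**Centralized landscapes and random initialization.** Sun et al. (2018) established a benign landscape for the quartic loss, and Chen et al. (2019) analyzed its gradient descent from a random start. Smoothed amplitude losses have benign landscapes with $O(d)$ samples (Cai et al., 2022). McRae (2025) treats overparametrized factors for general convex losses, including amplitude and Poisson losses. Our single-sample curvature calculation follows that approach, and we use an $\ell_1$ isometry of the kind introduced by Candès et al. (2013). These works concern one estimate with access to all the data.

**Distributed optimization and estimation.** Decentralized gradient descent (Nedić & Ozdaglar, 2009) is gradient descent on a consensus-penalized objective (Yuan et al., 2016). Daneshmand et al. (2020) show that it avoids strict saddles and relate its limits to the pooled problem for small, network-dependent steps. Maros & Scutari (2023) prove recovery in matrix sensing under a connectivity condition, while Zhao et al. (2018) obtain approximate stationarity for distributed phase retrieval. Zhu et al. (2018) and Li et al. (2020) obtain benign landscapes on all connected graphs for asymmetric factorizations in which each node owns a private factor. That structure forces consensus at every critical point, and it is absent here.

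**Synchronization on spheres.** Unit vectors in $\mathbb R^p$ synchronize almost globally on every connected graph when $p\ge3$ (Markdahl et al., 2018). Twisted states prevent this for $p=2$ (Wiley et al., 2006). McRae & Boumal (2024) prove the sharp extension to Stiefel manifolds. The threshold three, and the idea of summing curvature over a family of global directions, come from this literature. The noisy landscape guarantees of McRae & Boumal measure perturbations against the spectral gap. In our problem the sphere is unknown, the iterates do not lie on it, and a node's loss may be far from its expectation. The main task is to control these effects with no reference to the gap, at the borderline width three.

## 2 PRELIMINARIES AND PROBLEM FORMULATION

Unmarked norms are Euclidean or Frobenius. The operator and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$. The letters $c,C$ denote positive absolute constants.

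### 2.1 Measurements and local objectives

There are $K\ge2$ nodes and a fixed signal $x_\star\in\mathbb R^d$, with $d\ge3$. Node $i$ holds $m_i\ge1$ observations
$$y_{i\ell}=(a_{i\ell}^\top x_\star)^2,\qquad a_{i\ell}\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_d).$$
Put $M=\sum_i m_i$ and $\bar d=d+\log K$. The nodes know a lower bound $0<r_-\le\|x_\star\|$. The method is equivariant under rescaling, so we normalize $\|x_\star\|=1$.

We use a shifted Poisson loss and a penalty that vanishes on positive semidefinite matrices of rank at most one:
$$\psi(z,y)=z-y-2y\log\frac{z+y}{2y},\qquad R(G)=\frac{(\operatorname{tr}G)^2-\|G\|^2}{\operatorname{tr}G+r_-^2}.$$
Both are nonnegative for $z\ge0$ and $G\succeq0$. For a small absolute constant $\mu\in(0,1]$, node $i$ has the objective
$$f_i(X)=\tfrac12\Lambda_i(XX^\top),\qquad \Lambda_i(G)=\sum_{\ell=1}^{m_i}\psi(a_{i\ell}^\top Ga_{i\ell},y_{i\ell})+\mu m_iR(G).\tag{1}$$
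The penalty is needed only for the linear rate. Since (1) is a sum over samples, a step $\eta$ corresponds to a step $\eta m_i$ on an averaged loss.

### 2.2 Network and effective sample size

The gossip matrix $W$ is symmetric, nonnegative and doubly stochastic, and its support is connected. We assume $W\succeq I/2$, which can be arranged by replacing $W$ with $(3I+W)/4$. Set $J=\mathbf 1\mathbf 1^\top/K$ and $\rho=\|W-J\|_2$, so that $1-\rho$ is the spectral gap.

To count the samples within reach of a node, define
$$D=\operatorname{diag}(m_i),\qquad L=\eta^{-1}D^{-1}(I-W),\qquad P_s=\exp(-sL),\qquad Q_s=P_sD^{-1}.$$
Here $P_s$ is the transition matrix of a random walk, and $Q_s$ is symmetric, nonnegative and positive semidefinite. The *effective sample size* is
$$N=\Big(\int_0^1Q^*(s)\,ds\Big)^{-1},\qquad Q^*(s)=\max_iQ_s(i,i).\tag{2}$$
The number $1/Q^*(s)$ measures how many samples the walk has spread over by time $s$. With equal batches of size $m$, unit time is $1/(\eta m)$ gossip rounds, the time scale on which local gradients act. A large $N$ therefore does not require the walk to mix.

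For a state $\mathbf X=(X_1,\dots,X_K)$ of width $p$, we measure error by
$$E(\mathbf X)=\min_{u\in S^{p-1}}\max_i\|X_i-x_\star u^\top\|.$$
When $p=1$, this is the worst node error under one common sign.

## 3 ALGORITHM

**Algorithm 1** (Three-column decentralized gradient descent).

1. Each node draws $X_i^0\in\mathbb R^{d\times3}$ with i.i.d. centered Gaussian entries of any positive variance.
2. For $t=0,1,\dots$, each node exchanges its matrix with its neighbors once and sets
$$X_i^{t+1}=\sum_jW_{ij}X_j^t-\eta\nabla f_i(X_i^t).\tag{3}$$
3. The estimate $\hat x_i^t$ is the first column of $X_i^t$, rescaled to have norm $\|X_i^t\|$.

A message contains $3d$ numbers. There is no leader, shared seed or spectral initialization. Update (3) is gradient descent with step $\eta$ on
$$\Phi(\mathbf X)=\tfrac12\mathcal E(\mathbf X)+\sum_if_i(X_i),\qquad \mathcal E(\mathbf X)=\frac1\eta\sum_{i<j}W_{ij}\|X_i-X_j\|^2.$$
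We use the same notation $\mathcal E$ for any scalar, vector or matrix field on the nodes. A state is *second-order critical* if $\nabla\Phi=0$ and $\nabla^2\Phi\succeq0$ there.

## 4 MAIN RESULTS AND CONVERGENCE ANALYSIS

### 4.1 Recovery guarantee and its interpretation

**Theorem 1** (Recovery on every connected network). *There are absolute constants $\mu,c_0,C_0>0$ with the following property. Let $p=3$ and suppose*
$$N\ge C_0\bar d,\qquad 0<\eta\le\frac{c_0}{m_{\max}+\bar d}.\tag{4}$$
*With probability at least $1-3e^{-d}$ over the sensing vectors:*

*(i) Every second-order critical point of $\Phi$ has $X_1=\dots=X_K=x_\star u^\top$ for a unit vector $u$.*

*(ii) From Lebesgue-almost every initial state, (3) converges to such a point. As $t\to\infty$,*
$$\max_i\|X_i^t-x_\star u^\top\|=O\big((1-c\min\{\eta m_{\min},\,1-\rho\})^t\big).$$

*(iii) From the starts of Algorithm 1, almost surely there is one sign $s_\star$ such that $\hat x_i^t\to s_\star x_\star$ at every node, at the same rate.*

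Condition (4) is easy to check in two complementary regimes.

**Corollary 2** (Large and small batches). *Assume the step-size bound in (4). Theorem 1 applies in either of the following cases.*

*(a) Every $m_i\ge C_0\bar d$. No further condition on $W$ is needed.*

*(b) The pooled count satisfies $M\ge Cd$, the edges of weight at least $w$ connect all the nodes, and $\eta\le c\,w\,m_{\min}/\bar d^{\,2}$.*

In case (a) with equal batches, a constant normalized step works however weak the links are, and the final rate has the order of pure gossip averaging. Case (b) allows $m_i=1$ at every node. Its sample order is optimal, because fewer than $d$ measurements cannot identify the signal. For lazy Metropolis weights, $w$ can be taken to depend only on the maximum degree.

*Remark 3 (Scope of the guarantee).* The graph still affects the time needed for agreement. What Theorem 1 removes is any gap condition for recovery to occur. The implicit constant in (ii) depends on the instance and the start. The next result gives a global iteration bound after adding independent perturbations.

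**Proposition 4** (Noise and finite time). *Assume (4) and $p=3$.*

*(a) On the event of Theorem 1, replace the observations by arbitrary positive numbers $y_{i\ell}$, and put $\epsilon_{i\ell}=\sqrt{y_{i\ell}}-|a_{i\ell}^\top x_\star|$. From almost every start, (3) converges to a state satisfying*
$$\sum_im_i\frac{\|X_iX_i^\top-x_\star x_\star^\top\|^2}{1+\|X_i\|^2}\le C\sum_{i,\ell}\epsilon_{i\ell}^2.$$

*(b) For noiseless data, fix any $\mathbf X^0$ and $\varepsilon,\zeta\in(0,1)$. Consider $\mathbf X^{t+1}=\mathbf X^t-\eta'(\nabla\Phi(\mathbf X^t)+\Xi^t)$, where $\Xi^t$ has i.i.d. centered Gaussian entries. For a suitable step and variance, with probability at least $1-3e^{-d}-\zeta$, this iteration visits a state with $E\le\varepsilon$ within a number of gossip rounds polynomial in*
$$M,\quad \eta^{-1},\quad (1-\rho)^{-1},\quad r_-^{-1},\quad \|\mathbf X^0\|,\quad \varepsilon^{-1},\quad \zeta^{-1}.$$

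### 4.2 Why recovery occurs

The proof tests the curvature of $\Phi$ in three directions, each of which moves all nodes at once. For $X\in\mathbb R^{d\times3}$, write $X=x_\star u^\top+Z$ with $u=X^\top x_\star$, and define
$$\alpha=\|u\|^2+\tfrac{21}{20}\|Z\|^2,\qquad g=\frac4{3+\alpha},\qquad \phi=gu,\qquad h=x_\star-X\phi.$$
With $\xi_1,\xi_2,\xi_3$ the standard basis of $\mathbb R^3$, set
$$H^k=x_\star\xi_k^\top-X\xi_k\phi^\top,\qquad Y=(3+\|\phi\|^2)X-2x_\star\phi^\top.$$
Applying these formulas at each node gives fields $\mathbf H^k$ and $\mathbf Y$. On the solution sphere, $H^k$ moves $u$ toward the pole $\xi_k$.

The summed curvature splits into node terms and edge terms. The node terms are controlled by
$$\Delta=XX^\top-x_\star x_\star^\top,\qquad \nu=\mathbb E_{a\sim\mathcal N(0,I)}|a^\top\Delta a|,\qquad U(X)=\frac{\nu^2}{1+\|X\|^2}.$$
An edge with endpoint states $X,X'$ contributes the negative of
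$$\mathfrak m(X,X')=3\|X-X'\|^2-2\langle u-u',\phi-\phi'\rangle-\langle X,X'\rangle\|\phi-\phi'\|^2.\tag{5}$$
Put $\mathcal U=\sum_im_iU(X_i)$ and $\mathcal M=\eta^{-1}\sum_{i<j}W_{ij}\mathfrak m(X_i,X_j)$.

The leading $3$ in (5) is the number of columns. For nearby points of the solution sphere, the coefficients cancel as $3-2-1=0$, so there is no slack for rotations. Appendix C shows that $\mathfrak m$ is nevertheless nonnegative everywhere and controls the distance between $X$ and $X'$ *modulo rotation*. This is enough, because the data see only $XX^\top$. Appendix D uses that control to evaluate one node's samples at its neighbors' estimates. The outcome, proved in Appendix E for all states simultaneously, is
$$\sum_{k=1}^3\nabla^2\Phi[\mathbf H^k,\mathbf H^k]\le\langle\nabla\Phi,\mathbf Y\rangle-\frac{\mathcal U}{20}-\frac{\mathcal M}2+C\sum_{i,\ell}\epsilon_{i\ell}^2.\tag{6}$$
At a noiseless second-order critical point, (6) forces $\mathcal U=0$, which gives recovery, and $\mathcal M=0$, which gives consensus.

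### 4.3 Failure with fewer columns

**Theorem 5** (Three columns are necessary). *Let every node hold $m\ge C_0\bar d$ samples, and let $\eta$ satisfy (4). Consider either $p=1$ on two nodes, or $p=2$ on a cycle of $K\ge1280$ nodes with equal edge weights. If $1-\rho\le c\eta m$, then with probability at least $1-2e^{-d}$ there is a nonempty open set of initial states from which (3) satisfies $E(\mathbf X^t)\ge1$ for all $t$.*

Corollary 2(a) covers these same instances at width three. The one-column obstruction also affects the quartic loss. With equal batches, GOSSIP-PR applies $W^q$, takes a step $\eta_0\le1/12$ on each local loss $\frac1{4m}\sum_\ell((a_{i\ell}^\top x)^2-y_{i\ell})^2$, and applies $W^q$ again. Its starts are independent $\mathcal N(0,\sigma_0^2I/d)$ vectors with $\sigma_0\le1/4$.

**Proposition 6** (GOSSIP-PR needs the spectral gap). *Fix $d,K,\sigma_0,\eta_0$ and $\zeta\in(0,1)$. There are $c_*,m_*>0$, depending only on these parameters, such that the following holds. If $W=\rho I+(1-\rho)J$, $m\ge m_*$ and $q\le c_*/(1-\rho)$, then with probability at least $1-2^{1-K}-Ke^{-d/4}-\zeta$, one node eventually stays within $1/40$ of $x_\star$ and another within $1/40$ of $-x_\star$.*

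## 5 CONCLUSION AND LIMITATIONS

Two additional columns remove the spectral-gap condition from decentralized phase retrieval, and one additional column does not. The condition that remains is statistical: each node needs order $d+\log K$ samples within diffusion range.

The positive result concerns the loss (1), and we make no corresponding claim for the quartic loss. We have not bounded the transient of the unperturbed iteration, and neither the constants nor the polynomial in Proposition 4 are optimized. Under noise we state only nodewise accuracy. Complex measurements and directed or time-varying graphs are not covered.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. It reports no numerical experiments.

## A DERIVATIVE CONTROL AND THE EFFECTIVE SAMPLE SIZE

Write $\Sigma_i=\sum_\ell a_{i\ell}a_{i\ell}^\top$. The Gaussian operator-norm bound (Vershynin, 2018) and a union bound give, with probability at least $1-e^{-d}$,
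$$\|\Sigma_i\|_2\le C(m_i+\bar d)\quad\text{for all }i.\tag{7}$$

**Lemma 7** (Global smoothness). *Assume (7) and the step bound in (4). For $p\le3$ and any positive observations, $\eta\|\nabla^2f_i\|_2\le1/4$ everywhere. Consequently, $\nabla\Phi$ is $\eta^{-1}$-Lipschitz, the Jacobian of (3) is at least $I/4$, and*
$$\Phi(\mathbf X-s\eta\nabla\Phi)\le\Phi(\mathbf X)-\tfrac{s\eta}2\|\nabla\Phi\|^2\qquad(0\le s\le1).\tag{8}$$

*Proof.* Differentiating in $z$ gives
$$\psi'=\frac{z-y}{z+y}\in[-1,1],\qquad 2z\psi''=\frac{4zy}{(z+y)^2}\in[0,1].\tag{9}$$
Thus $v\mapsto\frac12\psi(\|v\|^2,y)$ has Hessian norm at most $2$.

The $k$th derivative in $X$ of the numerator of $R(XX^\top)$ has norm at most $C\|X\|^{4-k}$. That of the reciprocal denominator has norm at most $C(\|X\|^2+r_-^2)^{-1-k/2}$. Hence the second and third derivatives of $R(XX^\top)$ are bounded by $C$ and $C/r_-$.

It follows that $\|\nabla^2f_i\|_2\le2\|\Sigma_i\|_2+Cm_i$, and a small $c_0$ gives the first claim. The others follow from $I/2\preceq W\preceq I$ and the descent lemma. □

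Let $\|v\|_D^2=\sum_im_i\|v_i\|^2$. The operator $L$ is self-adjoint and nonnegative for this inner product, and $\mathcal E(v)=\langle v,Lv\rangle_D$. In an orthonormal eigenbasis,
$$Q_s(i,i)=\sum_ke^{-\lambda_ks}\varphi_k(i)^2.$$
In particular, $Q^*$ is nonincreasing.

*Proof of Corollary 2.* Since $Q^*(s)\le1/m_{\min}$, we have $N\ge m_{\min}$. This proves (a).

For (b), put $v=Q_s(i,\cdot)$. The spectral formula gives $\|v\|_D^2=Q_{2s}(i,i)\le v_i$. It also gives $\mathcal E(v)\le v_i/(2s)$, because $\lambda e^{-\lambda s}\le1/(2s)$.

Choose $j$ with $v_j^2\le\|v\|_D^2/M$. Telescope $v^2$ along a simple path from $i$ to $j$ whose weights are at least $w$. Cauchy–Schwarz yields
$$v_i^2\le\frac{\|v\|_D^2}M+\sqrt{\frac{\eta\mathcal E(v)}w}\,\frac{2\|v\|_D}{\sqrt{m_{\min}}}\le v_i\Big(\frac1M+\sqrt{\frac{2\eta}{wm_{\min}s}}\Big).$$
Divide by $v_i$, maximize over $i$ and integrate:
$$\frac1N\le\frac1M+3\sqrt{\frac{\eta}{wm_{\min}}}.$$
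Since $K\le M$, the hypotheses make each term at most $1/(2C_0\bar d)$. □

## B A POPULATION INEQUALITY

**Lemma 8** (Node inequality). *Every $X\in\mathbb R^{d\times3}$ satisfies*
$$|\operatorname{tr}\Delta|\le\nu,\qquad \|\Delta\|\le3\nu,\qquad \|h\|^2\le2.83\,U(X).$$
*The first two bounds hold for every symmetric $\Delta$ of rank at most four.*

*Proof.* The trace bound is Jensen's inequality. For $b\sim\mathcal N(0,1)$, let $\sigma(b)=\operatorname{sign}(1-|b|)$, and let $\varphi=0.24197\ldots$ be the normal density at $1$. Then $\mathbb E\sigma=0.36537\ldots$ and $\mathbb E[\sigma(b)(b^2-1)]=-4\varphi$. The function $\chi=1+(\sigma-\mathbb E\sigma)/\varphi$ therefore satisfies
$$\mathbb E\chi=1,\qquad \mathbb E[\chi(b)(b^2-1)]=-4,\qquad |\chi|\le4.65.$$
For every unit vector $v$, we get $\mathbb E[\chi(v^\top a)\,a^\top\Delta a]=\operatorname{tr}\Delta-4v^\top\Delta v$. Thus
$$\|(\operatorname{tr}\Delta)I-4\Delta\|_2\le4.65\,\nu.\tag{10}$$
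This gives $\|\Delta\|_2\le1.42\nu$, and rank at most four gives $\|\Delta\|\le3\nu$.

Since $\alpha=1+\operatorname{tr}\Delta+\|Z\|^2/20$ and $X\phi=g(x_\star+\Delta x_\star)$,
$$(3+\alpha)h=[(\operatorname{tr}\Delta)I-4\Delta]x_\star+\tfrac1{20}\|Z\|^2x_\star.$$
Moreover, by (10),
$$\|Z\|^2=\tfrac34\operatorname{tr}\Delta+\tfrac14(\operatorname{tr}\Delta-4x_\star^\top\Delta x_\star)\le2\nu.$$
Hence $(3+\alpha)\|h\|\le4.75\nu$. Finally, $(3+\alpha)^2\ge(3+\|X\|^2)^2\ge8(1+\|X\|^2)$ and $4.75^2/8<2.83$. □

## C THE EDGE INEQUALITY

Let $B=(XX^\top)^{1/2}$, so that $\|Ba\|=\|X^\top a\|$ for all $a$. Primes denote quantities computed from $X'$.

**Lemma 9** (Control modulo rotation). *For all $X,X'\in\mathbb R^{d\times3}$,*
$$\|B-B'\|^2+\|h-h'\|^2+\min\{\|X-X'\|^2,\|X-X'\|^4\}\le C\,\mathfrak m(X,X').$$

*Proof.* Write $\delta u=u-u'$, and similarly for other quantities. Put $\gamma=\sqrt{gg'}$ and $\beta=\max\{\langle X,X'\rangle,0\}$. Since $g\le4/3$ and $g\|X\|\le g\sqrt\alpha\le2/\sqrt3$, both $\gamma$ and $\gamma^2\beta$ are at most $4/3$.

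Let $\tilde X=x_\star u^\top+\sqrt{21/20}\,Z$, so $\|\tilde X\|^2=\alpha$. Expanding and using $g\alpha=4-3g$ gives
$$\|\delta\phi\|^2\le\|g\tilde X-g'\tilde X'\|^2=\gamma^2\big(\|\delta u\|^2+\tfrac{21}{20}\|\delta Z\|^2\big)-3(\delta g)^2.$$
Insert this and $2\langle\delta u,\delta\phi\rangle\le\gamma\|\delta u\|^2+\gamma^{-1}\|\delta\phi\|^2$ into (5). As $3-\frac{21}{20}\cdot\frac83=\frac15$, we obtain
$$\mathfrak m\ge\omega\|\delta u\|^2+\tfrac15\|\delta Z\|^2+\tfrac94(\delta g)^2,\qquad \omega=3-2\gamma-\gamma^2\beta.\tag{11}$$

If $\beta=0$, then $\omega\ge1/3$. Otherwise $\gamma^2\beta=\langle gX,g'X'\rangle$. Using $2\gamma\le g+g'$ and $\|gX\|^2=4g-3g^2-g^2\|Z\|^2/20$ gives
$$\omega\ge\tfrac32(1-g)^2+\tfrac32(1-g')^2+\tfrac1{40}\big(g^2\|Z\|^2+g'^2\|Z'\|^2\big)+\tfrac12\|gX-g'X'\|^2.\tag{12}$$

We claim that
$$\min_{O\in O(3)}\|X-X'O\|^2+\min\{\|\delta X\|^2,\|\delta X\|^4\}\le C\mathfrak m.\tag{13}$$
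If $\omega\ge10^{-3}$, then (11) gives $\mathfrak m\ge10^{-3}\|\delta X\|^2$, which suffices.

If $\omega<10^{-3}$, then (12) gives $|g-1|\le0.026$ and $\|Z\|^2\le0.043$. Hence $0.9\le\|u\|\le1.1$, and the same bounds hold for $X'$. From $\|u\|^2=4/g-3-\frac{21}{20}\|Z\|^2$ we get
$$\big|\|u\|-\|u'\|\big|\le C(|\delta g|+\|\delta Z\|).$$
Choose a plane rotation $O$ such that $O^\top u'$ is a positive multiple of $u$. It satisfies $\|O-I\|_2\le C\|\delta u\|$. By (11) and (12),
$$\|X-X'O\|\le\big|\|u\|-\|u'\|\big|+\|\delta Z\|+C\|Z'\|\|\delta u\|\le C\sqrt{\mathfrak m}.$$
Also $\|\delta u\|\le C(\|gX-g'X'\|+|\delta g|)$, and $\delta u,\delta Z$ are bounded. Therefore
$$\|\delta X\|^4\le C\big(\omega\|\delta u\|^2+(\delta g)^2+\|\delta Z\|^2\big)\le C\mathfrak m.$$
This proves (13).

Both $B$ and $h$ are unchanged under $X\mapsto XO$. The map $h=x_\star-4XX^\top x_\star/(3+\alpha)$ has derivative bounded by an absolute constant. The inequality of Araki & Yamagami (1981) states that $\|(XX^\top)^{1/2}-(X'X'^\top)^{1/2}\|\le\sqrt2\|X-X'\|$; it applies here after padding with zero columns. The lemma now follows from (13). □

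## D UNIFORM EMPIRICAL CONTROL ON THE NETWORK

### D.1 Pooled samples

For a function $F$ on $\mathbb R^d$, define the average seen from node $j$ at time $s$ by
$$\hat{\mathbb E}_{j,s}F=\sum_iQ_s(j,i)\sum_\ell F(a_{i\ell}).$$
Its weights sum to one and are at most $Q^*(s)$. For $\theta\in(0,1]$, set
$$\kappa(s)=\max_j\|\hat{\mathbb E}_{j,s}aa^\top\|_2,\qquad \Theta=\int_0^\theta\kappa(s)\,ds.$$

**Lemma 10** (The data event). *For every $\delta_0>0$ there are $\theta$ and $C_0$, depending only on $\delta_0$, with the following property. If $N\ge C_0\bar d$, then with probability at least $1-2e^{-d}$ we have $\Theta\le\delta_0$, and each $\hat{\mathbb E}=\hat{\mathbb E}_{j,\theta}$ satisfies*
$$\|\hat{\mathbb E}aa^\top-I\|_2\le10^{-3},\qquad \hat{\mathbb E}|a^\top\Delta a|\ge0.999\,\mathbb E|a^\top\Delta a|\tag{14}$$
*for all symmetric $\Delta$ of rank at most four.*

*Proof.* The number $\|\hat{\mathbb E}_{j,s}aa^\top\|_2^{1/2}$ is the norm of a Gaussian matrix with weighted rows. By Chevet's inequality (Vershynin, 2018), its mean is at most $C(1+\sqrt{dQ^*(s)})$. It is a $\sqrt{Q^*(s)}$-Lipschitz function of the data. Gaussian concentration and a union bound over $j$ give
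$$\mathbb E\kappa(s)\le C(1+\bar dQ^*(s)).$$
By (2), $\sqrt\Theta$ is $N^{-1/2}$-Lipschitz. Hence $\Theta\le C(\theta+\bar d/N)$ with probability at least $1-e^{-d}$. Choose $\theta$ small and then $C_0$ large.

Next consider any fixed average with weights at most $\pi_0$. For $\|\Delta\|=1$, the variable $|a^\top\Delta a|$ has bounded subexponential norm. By Bernstein's inequality, a deviation of any fixed size has probability at most $2e^{-c/\pi_0}$. A $1/4$-net of the sphere gives the covariance bound.

Symmetric unit matrices of rank at most four have a $\tau$-net of size $(C/\tau)^{Cd}$ (Candès & Plan, 2011). On the covariance event, replacing $\Delta$ by its net point changes the empirical and true means by at most $2\sqrt8\,\tau$ each. The true mean is at least $1/3$ by Lemma 8, so a small absolute $\tau$ gives the second bound. Thus
$$\mathbb P\{(14)\text{ fails}\}\le\exp(Cd-c/\pi_0).\tag{15}$$
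Monotonicity gives $Q^*(\theta)\le1/(\theta N)$. A union bound over $j$ finishes the proof after increasing $C_0$. □

### D.2 Moving samples between nodes

The next inequality is deterministic. Smallness of $\Theta$ is a matrix analogue of the Kato condition (Aizenman & Simon, 1982), and the proof uses semigroup interpolation of the variance (Bakry et al., 2014).

**Lemma 11** (Transport inequality). *For all $v_1,\dots,v_K\in\mathbb R^d$,*
$$\sum_{i,j}P_\theta(i,j)\sum_\ell\big(a_{i\ell}^\top(v_i-v_j)\big)^2\le4\Theta\,\mathcal E(v).$$

*Proof.* For any field $F$ of positive semidefinite matrices, symmetry of $Q_s$ gives
$$\sum_i\langle\Sigma_i,(P_sF)_i\rangle=\sum_jm_j\langle\hat{\mathbb E}_{j,s}aa^\top,F_j\rangle\le\kappa(s)\sum_jm_j\operatorname{tr}F_j.\tag{16}$$
Write $\|v\|_\Sigma^2=\sum_iv_i^\top\Sigma_iv_i$. The left side of the lemma equals
$$\sum_i\langle\Sigma_i,V_i\rangle+\|v-P_\theta v\|_\Sigma^2,\qquad V=P_\theta(vv^\top)-(P_\theta v)(P_\theta v)^\top,$$
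where products are taken nodewise.

For the first term, define
$$\Gamma(v)_i=\frac1{\eta m_i}\sum_jW_{ij}(v_j-v_i)(v_j-v_i)^\top\succeq0.$$
Then $\sum_im_i\operatorname{tr}\Gamma(v)_i=2\mathcal E(v)$. Differentiating $P_s[(P_{\theta-s}v)(P_{\theta-s}v)^\top]$ in $s$ gives
$$V=\int_0^\theta P_s\Gamma(P_{\theta-s}v)\,ds.$$
The semigroup does not increase $\mathcal E$, so (16) bounds the first term by $2\Theta\mathcal E(v)$.

For the second term, Jensen's inequality and (16) give $\|P_sv'\|_\Sigma^2\le\kappa(s)\|v'\|_D^2$ for every field $v'$. Since $v-P_\theta v=2\int_0^{\theta/2}P_s(LP_sv)\,ds$, Cauchy–Schwarz yields
$$\|v-P_\theta v\|_\Sigma^2\le4\Theta\int_0^\infty\|LP_sv\|_D^2\,ds=2\Theta\mathcal E(v).\qquad□$$

Define the residual
$$\varrho(a,X)=\frac{|a^\top\Delta a|}{\sqrt{\|X^\top a\|^2+(a^\top x_\star)^2}}.$$
For any average satisfying (14), Cauchy–Schwarz gives
$$\hat{\mathbb E}\varrho(\cdot,X)^2\ge\frac{(0.999\,\nu)^2}{1.001(1+\|X\|^2)}\ge0.997\,U(X).\tag{17}$$

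**Lemma 12** (Network sums). *On the event of Lemma 10, every state satisfies*
$$S_1:=\sum_{i,\ell}\varrho(a_{i\ell},X_i)^2\ge0.98\,\mathcal U-C\Theta\mathcal M,\qquad S_2:=\sum_{i,\ell}(a_{i\ell}^\top h_i)^2\le2.87\,\mathcal U+C\Theta\mathcal M.$$
*The constant $C$ does not depend on $\delta_0$.*

*Proof.* Form $S_1'$ and $S_2'$ by replacing $X_i,h_i$ with $X_j,h_j$ and averaging over $j$ with weights $P_\theta(i,j)$. By (14), (17) and Lemma 8,
$$S_1'=\sum_jm_j\hat{\mathbb E}_{j,\theta}\varrho(\cdot,X_j)^2\ge0.997\,\mathcal U,\qquad S_2'=\sum_jm_j\hat{\mathbb E}_{j,\theta}(a^\top h_j)^2\le2.833\,\mathcal U.$$
The function $|b_1^2-b_2^2|/\sqrt{b_1^2+b_2^2}$ is $\sqrt2$-Lipschitz in each argument. Hence
$$|\varrho(a,X_i)-\varrho(a,X_j)|\le\sqrt2\|(B_i-B_j)a\|.$$
Apply the triangle inequality in the weighted $\ell_2$ space of triples $(i,\ell,j)$. Then apply Lemma 11 to $h$ and to each column of $B$, followed by Lemma 9:
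$$\big(\sqrt{S_1}-\sqrt{S_1'}\big)^2+\big(\sqrt{S_2}-\sqrt{S_2'}\big)^2\le8\Theta\mathcal E(B)+4\Theta\mathcal E(h)\le C\Theta\mathcal M.$$
Young's inequality gives $S_1\ge0.99S_1'-C\Theta\mathcal M$ and $S_2\le1.01S_2'+C\Theta\mathcal M$. □

## E PROOF OF THE CURVATURE INEQUALITY

We prove (6) for arbitrary positive observations by evaluating $\sum_k\nabla^2\Phi[\mathbf H^k,\mathbf H^k]-\langle\nabla\Phi,\mathbf Y\rangle$ term by term.

**Edge terms.** For endpoint states $X,X'$, put $T=\|X\|^2\|\phi\|^2+\|X'\|^2\|\phi'\|^2$. Direct expansion gives
$$\sum_k\|\delta H^k\|^2=T-2\langle X,X'\rangle\langle\phi,\phi'\rangle,$$
$$\langle\delta X,\delta Y\rangle=3\|\delta X\|^2+T-\langle X,X'\rangle(\|\phi\|^2+\|\phi'\|^2)-2\langle\delta u,\delta\phi\rangle.$$
Their difference is $-\mathfrak m(X,X')$. The edges therefore contribute exactly $-\mathcal M$.

**Node terms.** Write $G=XX^\top$ and $S=\nabla\Lambda_i(G)$. Then $\nabla f_i=SX$ and
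$$\nabla^2f_i[H,H]=\langle S,HH^\top\rangle+\tfrac12\nabla^2\Lambda_i[\dot G,\dot G],\qquad \dot G=HX^\top+XH^\top.$$
For our directions,
$$\dot G_k=h(X\xi_k)^\top+(X\xi_k)h^\top,$$
$$\sum_kH^kH^{k\top}=3x_\star x_\star^\top-x_\star(X\phi)^\top-(X\phi)x_\star^\top+\|\phi\|^2G.$$
After subtracting $\langle SX,Y\rangle$, the contribution of the node is
$$-3\langle S,\Delta\rangle+\tfrac12\sum_k\nabla^2\Lambda_i[\dot G_k,\dot G_k].\tag{18}$$
This is linear in $\Lambda_i$, so we treat the samples and the penalty separately.

**One sample.** Put $z=\|X^\top a\|^2$, $b=a^\top x_\star$, $\epsilon=\sqrt y-|b|$ and $\tilde\varrho=|z-y|/\sqrt{z+y}$. By (9), its part of (18) is
$$3\psi'\cdot(b^2-z)+2z\psi''\cdot(a^\top h)^2\le-3\tilde\varrho^2+3|\psi'|\,|b^2-y|+(a^\top h)^2.$$
We have $|b^2-y|\le2\sqrt y\,|\epsilon|+\epsilon^2$, $|\psi'|\sqrt y\le\tilde\varrho$ and $|\tilde\varrho-\varrho|\le\sqrt2|\epsilon|$. By Young's inequality, the contribution is at most
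$$-2.99\,\varrho(a,X)^2+(a^\top h)^2+C\epsilon^2.$$

**The penalty.** For $G\succeq0$ and symmetric $F$, differentiation gives
$$|\langle\nabla R,F\rangle|\le C\|F\|_*,\qquad |\nabla^2R[F,F]|\le\frac{C\|F\|_*^2}{\operatorname{tr}G+r_-^2}.$$
Since $\sum_k\|\dot G_k\|_*^2\le4\|h\|^2\operatorname{tr}G$, the second term of (18) for $R$ is at most $C\|h\|^2\le CU$.

For the first term, Lemma 8 gives $\|\Delta\|_*\le6\nu$. If $\|\Delta\|_*\le1/2$, the trace lies in $[1/2,3/2]$ along the segment from $G$ to $x_\star x_\star^\top$. Taylor's theorem and $R(x_\star x_\star^\top)=0\le R(G)$ then give
$$-\langle\nabla R(G),\Delta\rangle\le C\|\Delta\|_*^2\le CU.$$
If $\|\Delta\|_*>1/2$, then $1+\operatorname{tr}G\le5\|\Delta\|_*$, so $|\langle\nabla R,\Delta\rangle|\le C\|\Delta\|_*\le CU$. The penalties therefore contribute at most $C\mu\mathcal U$ in total.

**Summation.** By Lemma 12, the sum of all contributions is at most
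$$(-2.99\cdot0.98+2.87+C\mu)\,\mathcal U-(1-C\Theta)\mathcal M+C\sum_{i,\ell}\epsilon_{i\ell}^2.$$
Fix $\mu$ with $C\mu\le0.01$ and $\delta_0\le1/4$ with $C\delta_0\le1/2$. Then fix $\theta$ and $C_0$ by Lemma 10. This proves (6). □

## F PROOF OF RECOVERY

Work on (7) and the event of Lemma 10, which together have probability at least $1-3e^{-d}$. Almost surely, all noiseless observations are positive.

### F.1 Landscape and global convergence

At a noiseless second-order critical point, (6) gives $\mathcal U=\mathcal M=0$. Lemma 8 yields $X_iX_i^\top=x_\star x_\star^\top$ for every $i$. Lemma 9 and connectivity make all the $X_i$ equal. This proves Theorem 1(i).

The function $\Phi$ is real analytic. A bound on $\Phi$ bounds every difference $X_i-X_j$ and every $X_i^\top a_{i\ell}$. The sensing vectors span $\mathbb R^d$ by (14), so the sublevel sets are bounded. We use two published results.

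- A bounded gradient-descent sequence of an analytic function that satisfies (8) converges to a single critical point (Absil et al., 2005).
- If a $C^1$ map has an everywhere invertible Jacobian, the starts whose orbits converge to a fixed point with an eigenvalue of modulus above one form a null set (Lee et al., 2019).

Lemma 7 verifies both hypotheses. Thus almost every trajectory converges to a second-order critical point. This argument holds for all positive observations, so (6) and Lemma 8 also prove Proposition 4(a).

### F.2 Linear rate and the common sign

At a solution $X_i=x_\star u^\top$, decompose a perturbation orthogonally as
$$H_i=k_iu^\top+H_i^\perp+x_\star v_i^\top,\qquad k_i=H_iu,\quad H_i^\perp=(I-x_\star x_\star^\top)H_i(I-uu^\top),\quad v_i\perp u.$$
At this point $\psi'=0$ and $2z\psi''=1$. The numerator of $R$ is twice the sum of the squared $2\times2$ minors of $X_i$, so its quadratic term is $2\|H_i^\perp\|^2$. Since $r_-\le1$,
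$$\nabla^2\Phi[\mathbf H,\mathbf H]\ge\sum_{i,\ell}(a_{i\ell}^\top k_i)^2+\mathcal E(k)+\mu\sum_im_i\|H_i^\perp\|^2+\mathcal E(v).$$
Lemma 11 and (14) give
$$0.999\|k\|_D^2\le2\sum_{i,\ell}(a_{i\ell}^\top k_i)^2+8\Theta\mathcal E(k).$$
As $\Theta\le1/4$, the first two terms of the Hessian bound total at least $\|k\|_D^2/3$.

A perturbation is normal to the solution sphere exactly when $\sum_iv_i=0$. In that case $\mathcal E(v)\ge\eta^{-1}(1-\rho)\sum_i\|v_i\|^2$. Hence $\eta\nabla^2\Phi\succeq\lambda I$ on the normal space, where $\lambda=c\min\{\eta m_{\min},1-\rho\}$.

Taylor expansion at the nearest solution now gives $\eta\|\nabla\Phi\|^2\ge\lambda\Phi$ in a neighborhood of the sphere. By (8), for all large $t$,
$$\Phi(\mathbf X^{t+1})\le(1-\lambda/2)\Phi(\mathbf X^t),\qquad \|\mathbf X^{t+1}-\mathbf X^t\|^2\le2\eta\Phi(\mathbf X^t).$$
Summing the steps proves (ii).

The update commutes with a common right rotation of all the $X_i$, and the Gaussian initial law is invariant under such rotations. The limiting $u$ is therefore uniform on $S^2$, so its first coordinate is almost surely nonzero. Taking $s_\star$ to be the sign of that coordinate proves (iii). □

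### F.3 Proof of Proposition 4(b)

Suppose $\|\nabla\Phi\|\le\delta$ and $\nabla^2\Phi\succeq-\delta I$, where $\delta\le1/K$. Since $\|X\|\|\phi\|\le4$, we have $\sum_k\|\mathbf H^k\|^2\le CK$. Also $\|Y\|\le C\|X\|$, and the trace bound in Lemma 8 gives $\|X\|^2\le3+U(X)$. Thus (6) implies
$$\mathcal U+\mathcal M\le CK\delta+C\delta\sqrt{K+\mathcal U},\qquad\text{and hence}\qquad \mathcal U+\mathcal M\le CK\delta.$$
Every $X_i$ is therefore bounded and has $\nu_i\le C\sqrt{K\delta}$. Its squared distance from the solution sphere is $\|Z_i\|^2+(\|u_i\|-1)^2\le C\sqrt{K\delta}$.

Lemma 9 gives $\sum_{i<j}W_{ij}\|X_i-X_j\|^4\le CK\delta$. By Cauchy–Schwarz, $\sum_{i<j}W_{ij}\|X_i-X_j\|^2\le CK\sqrt\delta$. It follows that
$$E(\mathbf X)^2\le CK\sqrt\delta/(1-\rho).$$
It suffices to take $\delta=c(1-\rho)^2\varepsilon^4/K^2$.

Jin et al. (2021) prove the following for a function with $L_1$-Lipschitz gradient and $L_2$-Lipschitz Hessian. With suitable parameters and probability at least $1-\zeta/2$, Gaussian-perturbed gradient descent visits a point with $\|\nabla\Phi\|\le\delta'$ and $\nabla^2\Phi\succeq-\sqrt{L_2\delta'}I$ within $\tilde O(L_1(\Phi(\mathbf X^0)-\inf\Phi)/\delta'^2)$ steps. The hidden factors are polylogarithmic in the problem parameters.

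Here $L_1=1/\eta$ and $\Phi(\mathbf X^0)\le(\|\mathbf X^0\|^2+K)/\eta$. The identity $\psi(z,y)=y\psi(z/y,1)$ and the proof of Lemma 7 give
$$L_2\le C\sum_{i,\ell}\|a_{i\ell}\|^3/\sqrt{y_{i\ell}}+CM/r_-.$$
By (7), $\|a_{i\ell}\|^2\le CM$. With probability at least $1-\zeta/2$, every $\sqrt{y_{i\ell}}\ge\zeta/(2M)$. Taking $\delta'=\min\{\delta,\delta^2/L_2\}$ completes the proof. □

## G TRAPS AT WIDTHS ONE AND TWO

### G.1 Proof of Theorem 5

By (15), with probability at least $1-2e^{-d}$, (7) holds and each node's own empirical average satisfies (14). We pad matrices with zero columns when applying the earlier lemmas.

With $\tau=(z+y)/(2y)\ge1/2$,
$$\psi(z,y)=2y(\tau-1-\log\tau)\ge\frac{2y(\tau-1)^2}{4\tau}=\frac{(z-y)^2}{4(z+y)}.$$
Thus (17) gives $f_i(X)\ge0.997\,mU(X)/8$. If $\|u\|\le3/4$, then $\|\Delta\|\ge7/16$. Lemma 8 then gives $\nu\ge1/7$ and $U\ge\nu^2/(2+\nu)\ge1/105$. Therefore
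$$\|X^\top x_\star\|\le3/4\quad\Longrightarrow\quad f_i(X)\ge m/1000.\tag{19}$$
By (8), the segments joining successive iterates stay in any sublevel set containing the start. A trajectory cannot leave its connected component of that set.

**One column.** The state $(x_\star,-x_\star)$ has $\Phi=(1-\rho)/\eta<m/1000$. By (19), neither $u_1$ nor $u_2$ vanishes on $\{\Phi<m/1000\}$. They have opposite signs throughout the open component containing this state, so $E\ge1$ there.

**Two columns.** Let $w$ be the edge weight, so that $1-\rho=2w(1-\cos(2\pi/K))$. The twisted state
$$X_j=x_\star\big(\cos(2\pi j/K),\ \sin(2\pi j/K)\big)$$
has $\Phi=K(1-\rho)/(2\eta)$. It belongs to the open set $\Omega=\{\Phi<K(1-\rho)/\eta\}$.

On $\Omega$ we have $\sum_j\|u_{j+1}-u_j\|^2\le80/K$. Hence $\|u_i-u_j\|\le1/4$ whenever $i$ and $j$ are within distance $K/1280$. If some $\|u_i\|\le1/2$, then (19) applies to at least $K/1280$ nodes. This contradicts the definition of $\Omega$ when $1-\rho\le c\eta m$.

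Thus all $\|u_i\|>1/2$, and the closed polygon through $u_1,\dots,u_K$ avoids the origin. Its winding number is constant on components of $\Omega$ and equals one at the twisted state. A polygon with winding number one lies in no open half-plane whose boundary contains the origin. For every unit $u$, some node therefore has $\langle u_i,u\rangle\le0$, which gives $E\ge1$. □

### G.2 Proof of Proposition 6

The population quartic loss has Hessian $6xx^\top+(3\|x\|^2-1)I-2x_\star x_\star^\top$. Within distance $1/20$ of $\pm x_\star$, its eigenvalues lie in $[1.07,6.93]$. If the empirical fourth moments at every node are close enough to their means, all local Hessians have eigenvalues in $[1,7]$ there. Each local step then contracts toward the nearby signed signal by the factor $1-\eta_0$.

Fix signs $s_i$ and suppose $\|x_i-s_ix_\star\|\le1/40$ for all $i$. While all norms are at most $1.05$, a mixing block moves each vector by at most $2.1q(1-\rho)$. If $q(1-\rho)\le\eta_0/200$, the gradients are evaluated within the balls of radius $1/20$, and the next errors are at most
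$$(1-\eta_0)/40+4.2\,q(1-\rho)\le1/40.$$
Every sign pattern therefore has an invariant neighborhood.

Now remove the mixing and use population gradients. Lemmas 6 and 7 of Anonymous (2026), applied to one node, give a deterministic time $T$ with the following property. Except with probability $e^{-d/4}+\zeta/(2K)$, the start has norm at most $1/2$ and the iterate at time $T$ is within $1/100$ of $s_ix_\star$, where $s_i=\operatorname{sign}\langle x_i^0,x_\star\rangle$. (For one node, the two norm events in that Lemma 6 coincide.) These signs are independent and uniform, so they all agree with probability $2^{1-K}$.

The actual state at time $T$ is a polynomial in the starts, the entries of $W^q$ and the empirical fourth moments. Moreover, $\|W^q-I\|_2\le q(1-\rho)$. By uniform continuity and the law of large numbers, we can choose $c_*\le\eta_0/200$ and $m_*$ so that, outside a further event of probability $\zeta/2$, the Hessian bounds hold and every node is within $1/100$ of its uncoupled population iterate. The network has then entered the invariant neighborhood of $(s_i)$, and a union bound completes the proof. □
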